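\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ES}{\mathbb{E}_S}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\row}{\mathrm{row}}

\begin{document}

\title{The Cubic Sparsity Threshold for Debiased Nonlinear GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belloni, Chernozhukov, Chetverikov, Hansen, and Kato showed that debiased regularized GMM is asymptotically linear in nonlinear index models with $p$ parameters, $m$ moments, and sparsity $s$ if $s^3\log^2(pmn)=o(n)$. In homoskedastic linear models they need only $s^2$. We show that, under their conditions with exact sparsity, the cube cannot be removed and exactly one logarithm can. For $n\le p$, $2p\le m\le p^2$, and $\log^7p=o(n)$, the minimax rate for one coefficient is $n^{-1/2}$ if $s^3\log p\le cn$, and it is $(\log p/n)^{1/2}$ if $s^3\log p\ge 64n$. The second rate is already attained without debiasing. The lower bound holds in an instrumental variables regression with a fixed analytic increasing link, bounded variables, and a known distribution of regressors and instruments. The upper bound is attained, with the optimal GMM variance, by a new estimator defined through nonconvex programs. We also show by example that the original estimator, with the tuning that gives its best guarantee, does need the second logarithm.
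\end{abstract}

\maketitle

\section{Introduction}

This paper asks how sparse the parameter of a nonlinear moment condition model must be for root-$n$ inference on its components to be possible. The parameter $\theta_0\in\R^p$ has at most $s$ non-zero components and solves $m\ge p$ equations
$$
\Ep[g(X,\theta_0)]=0.
$$
We observe $n$ independent copies of $X$, and both $p$ and $m$ may exceed $n$.

Belloni, Chernozhukov, Chetverikov, Hansen, and Kato \cite{BCCHK} introduced a regularized GMM (RGMM) estimator for this problem, together with a double/debiased version (DRGMM). Write $\ell=\log(pmn)$. In the homoskedastic linear instrumental variables (IV) model, their Theorem 3.3 gives a linear expansion of the root-$n$ scaled DRGMM error with a remainder of order $s\ell/\sqrt n$. For nonlinear scores of index form, the best bound in their Theorem 3.4 is
\begin{equation}\label{eq:old}
s^{3/2}\ell/\sqrt n .
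\end{equation}
The additional factor $\sqrt s$ enters through H\"older's inequality, and the usual barrier for debiasing is quadratic in $s$. One might therefore expect a better proof, or a better estimator, to remove it. We show that none can.

\subsection{Limits to Debiasing}
In the first part of the paper, we construct nonlinear IV models that meet all the regularity conditions of \cite{BCCHK}. Once $s^3\log p\ge64n$, no estimator of the first coefficient converges faster than $\sqrt{\log p/n}$ in these models. This requires $p\ge n$, $m\ge2p$, and $\ell^2=o(n)$. RGMM itself has the rate $\sqrt{\ell/n}$, so when $\log m$ is of order $\log p$, debiasing then gains nothing in rate. The following example gives the idea.

\begin{example}[A Second Root at Distance $b^{-3/2}$]\label{ex:root}
Throughout the paper, let
\begin{equation}\label{eq:link}
\phi(x)=x+\psi(x),\qquad \psi(x)=(1-\cos x)/2,
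\end{equation}
so that $1/2\le\phi'\le3/2$ and $|\phi''|\le1/2$. Consider the score $Z(Y-\phi(W'\theta))$. Suppose that in part of the population a group of $b$ regressors shares a common factor, and that the corresponding instruments are of size $b^{-1/2}$ there. The moment bounds of \cite{BCCHK} allow this.

Now raise all $b$ coefficients by $\tau$. If the Jacobian is well conditioned, the linear change in the group's moments is of order $\tau$. The quadratic change is of order $b^{-1/2}(b\tau)^2$, and the two can cancel at $\tau=b^{-3/2}$. One additional moment, which changes by $\tau$, restores identification in the population. With polynomially many groups in $p$, however, that moment cannot be told from noise unless $\tau\gtrsim\sqrt{\log p/n}$, that is, unless $b^3\log p\lesssim n$. \qed
\end{example}

\subsection{Inference up to the Threshold}
In the second part, we show that the lower bound is sharp up to a constant. If $s^3\ell\le cn$ and $\ell^7\le n$, a new estimator has the optimal GMM influence function and a remainder of order at most $\ell^{-1/2}$ in the sup-norm. The minimax rate thus changes by the unbounded factor $\sqrt{\log p}$ while $s$ changes by a constant factor.

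A new estimator is needed, because the bound \eqref{eq:old} is attained by DRGMM with its prescribed tuning. In the range $n/\ell^2\ll s^3\ll n/\ell$, root-$n$ inference is possible, but that estimator can fail to deliver it.

\medskip\noindent
{\bf Notation.} We put $[p]=\{1,\dots,p\}$, and $e_j$ is the $j$th coordinate vector. For a matrix $A$, $\|A\|_\infty$ is the largest absolute entry and $\|A\|_\row$ is the largest $\ell_1$ norm of a row. Averages over the sample and over a subsample $S$ are $\En$ and $\ES$. We abbreviate
$$
\ell=\log(pmn),\qquad \epsilon=\sqrt{\ell/n},\qquad \rho=s^{3/2}\epsilon=\sqrt{s^3\ell/n}.
$$
Models may depend on $n$. We fix a sequence $\delta_n\to0$ with $n^{-1/4}\le\delta_n\le1/2$.

\section{Limits to Debiasing}\label{sec:lower}

\subsection{Setting}
The scores have the index form
$$
g_k(X,\theta)=\tilde g_k(X,w_k'\theta),\qquad k\in[m],\quad\theta\in\R^p,
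$$
where $w_k=w_k(X)\in\R^p$. The function $\tilde g_k(X,\cdot)$ is $L_k$-Lipschitz and has an $M_k$-Lipschitz derivative, where $L_k=L_k(X)$ and $M_k=M_k(X)$. These objects are part of the known specification of the model. Put
\begin{gather*}
g(\theta)=\Ep g(X,\theta),\qquad G=\partial_{\theta'}g(\theta_0),\qquad \Omega=\Ep[g(X,\theta_0)g(X,\theta_0)'],\\
\gamma_0=G'\Omega^{-1},\qquad \mu_0=(G'\Omega^{-1}G)^{-1},\qquad A_0=\mu_0\gamma_0 .
\end{gather*}
Thus $A_0G=I$, and $\mu_0=A_0\Omega A_0'$ is the optimal GMM variance. Let $\mathcal R(\theta_0)=\{\theta:\|\theta\|_1\le\|\theta_0\|_1\}$, and write $g_k$ for $g_k(X,\theta_0)$. In the following conditions, $K\ge1$ is a constant.

\medskip\noindent
{\bf Condition S}. \textit{We have $g(\theta_0)=0$ and $\|\theta_0\|_0\le s$. The matrices $\gamma_0$ and $\mu_0$ exist, and $\|\theta_0\|_1$, $\|\gamma_0\|_\row$, and $\|\mu_0\|_\row$ are at most $K$.}

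\medskip\noindent
{\bf Condition NL}. \textit{If $\theta\in\mathcal R(\theta_0)$ and $\|g(\theta)\|_\infty\le\epsilon^*$, then $\|G(\theta-\theta_0)\|_\infty\le2\|g(\theta)\|_\infty$.}

\medskip\noindent
{\bf Condition M}. \textit{(i) For all $k,h\in[m]$, $j\in[p]$, and $v\in\R^p$,
$$
\Ep[L_k^2(w_k'v)^2(1+g_h^2)]\le K\|v\|_2^2,\qquad \Ep[M_k^2w_{kj}^2(w_k'v)^2]\le K\|v\|_2^2 .
$$
(ii) With probability at least $1-\delta_n$, for all $k,h\in[m]$ and $j,l\in[p]$,
$$
\En[L_k^2w_{kj}^2(1+g_h^2)]\le K,\qquad \En[M_k^2w_{kj}^2w_{kl}^2]\le K .
$$
(iii) We have $\max_k\Ep g_k^4\le K$ and $\Ep\max_{i\le n}\|g(X_i,\theta_0)\|_\infty^4\le\delta_n\sqrt n$.}

\medskip
Conditions S and M are taken from the exactly sparse case of \cite[Theorem 3.4]{BCCHK}. We write the Lipschitz constant of $\partial_jg_k$ as $M_k|w_{kj}|$, and we pair each $L_k$ with its own index vector, as the proofs there do. Condition NL is their restricted nonlinearity condition, which enters that theorem through their Theorem 3.2.

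Our upper bound uses only these three conditions. Our negative results hold in models that also satisfy the next one.

\medskip\noindent
{\bf Condition R}. \textit{The score is $Z(Y-\phi(W'\theta))$ with $\phi$ given by \eqref{eq:link}, and
$$
\Ep[Y-\phi(W'\theta_0)\mid Z]=0.
$$
The quantities $|Y|$, $\|Z\|_\infty$, $\|W\|_\infty$, and $\|\Omega^{-1}\|_\row$ are at most $K$. Each row of $\gamma_0$ and of $\mu_0$ has at most $s$ non-zero entries.}

\begin{remark}[The Other Conditions of \cite{BCCHK}]
Conditions S, NL, M, and R imply the other regularity conditions of \cite[Theorem 3.4]{BCCHK}. The remaining moment bounds follow from boundedness. For the identification conditions, recall that if $v_0$ is $s$-sparse and $\|v\|_1\le\|v_0\|_1$, then
\begin{equation}\label{eq:cone}
\|v-v_0\|_q\le(2s)^{1/q}\|v-v_0\|_\infty,\qquad q\in\{1,2\}.
\end{equation}
Each of $G$, $\Omega$, and $G'\Omega^{-1}G$ has a left inverse with row norm at most $K^2$. Hence their Condition LID holds for $(\theta_0,G)$, $(\gamma_{0j},\Omega)$, and $(\mu_{0j},G'\Omega^{-1}G)$, with identification strength $1/(2K^2)$. In their terminology, the models are strongly identified. \qed
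\end{remark}

\subsection{The Lower Bound}

\begin{theorem}[No Debiasing Above the Cubic Threshold]\label{thm:lower}
Suppose that $p\ge n$, $m\ge2p$, $\ell^2=o(n)$, and
$$
s^3\log p\ge64n .
$$
There is a universal constant $K_0$ such that, for all large $n$, there are laws $P_0,\dots,P_N$ of $X=(Y,W,Z)$ with the following properties.
\begin{itemize}
\item[(i)] Each law satisfies Conditions S, NL, M, and R with $K=K_0$ and $\epsilon^*=\infty$. The distribution of $(W,Z)$ is the same under all of them.
\item[(ii)] With the infimum taken over all estimators $T$,
$$
\inf_T\max_{0\le J\le N}\Pr_{P_J}\Big(|T-\theta_{01}|\ge\tfrac15\sqrt{\log p/n}\Big)\ge\frac12-o(1).
$$
\item[(iii)] If a confidence interval covers $\theta_{01}$ with probability at least $1-\alpha$ under each $P_J$, then its length under $P_0$ is at least $\frac25\sqrt{\log p/n}$ with probability at least $1-2\alpha-o(1)$.
\end{itemize}
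\end{theorem}

The estimator in Theorem \ref{thm:lower} may use the entire list $P_0,\dots,P_N$. The bound therefore applies to procedures that know the first stage, use further functions of $Z$ as instruments, or correct bias to higher order.

\subsection{Construction of the Models}\label{sec:construction}
Put
$$
b=\lceil(4n/\log p)^{1/3}\rceil,\quad N=\lceil\sqrt p\,\rceil,\quad t=b^{-1/2},\quad \tau=b^{-3/2},\quad a=\frac{\psi(t)}{2t}.
$$
For large $n$, we have $2b+1\le s$ and $(N+1)b\le p$. Choose disjoint sets $B_0,\dots,B_N\subset[p]$ of size $b$ with $1\in B_0$. Let $u_h\in\R^p$ and $\bar u_h\in\R^m$ be the indicator vectors of $B_h$. Define an $m\times p$ matrix $\Pi$ as follows. Its first $p$ rows form the matrix $I-\sum_{h=0}^Nu_hu_h'/b$, its row $p+h$ is $u_h'/b$ for $h\in[N]$, and its other rows are zero.

The pair $(W,Z)$ is drawn from one of two regimes, each with probability $1/2$.
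\begin{itemize}
\item[1.] The components of $Z$ are independent and uniform on $\{\pm\sqrt2\}$, and $W=\Pi'Z$.
\item[2.] Draw independent pairs $(\zeta_h,\eta_h)$, $h\in[N]$, equal to $(-1,0)$, $(1,1)$, and $(1,-1)$ with probabilities $1/2$, $1/4-a/2$, and $1/4+a/2$. With $\zeta_0=1$, $\omega_0=-a$, and $\omega_h=a+\eta_h$, set
$$
Z=t\sum_{h=0}^N\zeta_h\bar u_h,\qquad W=\sum_{h=0}^N\omega_hu_h .
$$
\end{itemize}
Let $\theta^0=0$ and $\pi_0=0$. For $J\in[N]$, let
$$
\theta^J=\tau(u_0+u_J),\qquad \pi_J(Z)=\phi(\tau Z_{p+J}).
$$
Under $P_J$, the outcome takes values in $\{\pm1\}$ and $\Ep[Y\mid W,Z]=\pi_J(Z)$.

The true parameter under $P_J$ is $\theta^J$. This is clear for $J=0$, so let $J\ge1$. The regime is a function of $Z$. In the first regime, $W'\theta^J=\tau Z_{p+J}$. In the second, $W'\theta^J=t\eta_J$ and $Z_{p+J}=0$, and
$$
\Ep[\phi(t\eta_J)\mid Z]=1\{\zeta_J=1\}\,(-2at+\psi(t))=0 .
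$$
In both regimes, then,
\begin{equation}\label{eq:cmr}
\Ep[\phi(W'\theta^J)\mid Z]=\pi_J(Z)=\Ep_{P_J}[Y\mid Z].
\end{equation}
Passing from $P_0$ to $P_J$ moves $2b$ coefficients, including the first, by $\tau$. The data record this change through a single instrument, whose position is unknown. Appendix \ref{app:lower} verifies the regularity conditions and completes the proof.

\begin{remark}[The Source of the Cube]
The Taylor remainder of the $k$th moment is bounded by the quadratic form of
$$
H_k=\Ep[M_kw_kw_k'].
$$
By Condition M(i), each row of $H_k$ has Euclidean norm at most $\sqrt K$. Therefore
\begin{equation}\label{eq:holder}
v'H_kv\le\sqrt K\|v\|_1\|v\|_2,
\end{equation}
and the $s$-sparse eigenvalues of $H_k$ are at most $\sqrt{Ks}$. In our models, they are of order $\sqrt b$ for $k\in B_0\cup\dots\cup B_N$. Theorem \ref{thm:lower} makes no claim about the smaller class in which these eigenvalues are bounded. \qed
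\end{remark}

\section{Inference up to the Threshold}\label{sec:upper}

\subsection{A Curvature-Constrained Estimator}
A preliminary estimator whose error $v$ has $s$ components of size $\epsilon$ can have $v'H_kv$ of order $s^{3/2}\ell/n$. To remove the logarithm, we add a constraint that keeps the error small on average over coordinates that interact in $H_k$. Define the seminorm
$$
\|x\|_H^2=\max_{k\in[m],\,j\in[p]}\ \max_{T\subset[p],\,|T|\le2s}\ \sum_{l\in T}|(H_k)_{jl}|\,x_l^2 .
$$
The Cauchy-Schwarz inequality and the bound $|v_jv_l|\le(v_j^2+v_l^2)/2$ give, respectively,
\begin{equation}\label{eq:seminorm}
\|x\|_H^2\le\sqrt{2Ks}\,\|x\|_\infty^2,\qquad \max_kv'H_kv\le2s\|v\|_H^2\quad\text{if }\|v\|_0\le2s .
\end{equation}
For sampling noise, the first bound is of order $\sqrt s\,\ell/n$. Lemma \ref{lem:noise} improves it to $(\sqrt s+\ell)/n$, and this is where the logarithm is saved.

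For a subsample $S$, let $\hat g_S(\theta)=\ES g(X,\theta)$, $\hat G_S(\theta)=\partial_{\theta'}\hat g_S(\theta)$, and $\hat\Omega_S(\theta)=\ES[g(X,\theta)g(X,\theta)']$. Call a triple $(\theta,A,V)\in\R^p\times\R^{p\times m}\times\R^{p\times p}$ \emph{admissible on $S$} if
\begin{gather*}
\|\theta\|_0\le s,\qquad\|A\|_\row\le K^2,\qquad\|V\|_\row\le K,\qquad\|\hat g_S(\theta)\|_\infty\le\lambda,\\
\|A\hat G_S(\theta)-I\|_\infty\le\lambda,\qquad\|A\hat\Omega_S(\theta)-V\hat G_S(\theta)'\|_\infty\le\lambda .
\end{gather*}
The last two constraints are sample versions of $A_0G=I$ and $A_0\Omega=\mu_0G'$. We take $n$ to be a multiple of three and split the sample into equal parts $S_1,S_2,S_3$.

\medskip\noindent
{\bf Algorithm.}\\
{\it Step 1. Among triples admissible on $S_1$, choose $(\theta^{(1)},A_1,V_1)$ with the smallest $\|\theta\|_1$. Compute $\hat H_k=\mathbb E_{S_1}[M_kw_kw_k']$.\\
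Step 2. Among triples admissible on $S_2$ that also satisfy
\begin{equation}\label{eq:constraint}
\|A_1\hat g_{S_2}(\theta)\|_{\hat H}^2\le\nu,
\end{equation}
choose $(\theta^{(2)},A_2,V_2)$ with the smallest $\|\theta\|_1$.\\
Step 3. Compute $\theta^{(2)}-A_2\hat g_{S_3}(\theta^{(2)})$.\\
Step 4. Repeat for the other two cyclic orderings of $(S_1,S_2,S_3)$. Let $\tilde\theta$ be the average of the three outputs of Step 3, and let $\tilde V$ be the average of the three matrices $V_2$.}

\medskip
Minimizers are chosen measurably, and an infeasible program returns zero.

\begin{theorem}[Linear Expansion Below the Cubic Threshold]\label{thm:upper}
There are positive constants $C_1,C_2,C,c$, depending only on $K$, for which the following holds. Set $\lambda=C_1\epsilon$ and $\nu=C_2(\sqrt s+\ell)/n$. Suppose that Conditions S, NL, and M hold with $\epsilon^*\ge2\lambda$, that $\ell^7\le n$, and that
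$$
s^3\ell\le cn .
$$
Then, with probability at least $1-C\delta_n$, we have $\|\tilde V-\mu_0\|_\infty\le C\sqrt s\,\epsilon$ and
$$
\sqrt n(\tilde\theta-\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^nA_0\,g(X_i,\theta_0)+r,
$$
where
\begin{equation}\label{eq:remainder}
\|r\|_\infty\le C\bigg\{\frac{s^{3/2}+s\ell}{\sqrt n}+\Big(\frac{s\ell^3}{n}\Big)^{1/4}\bigg\}\le\frac{3C}{\sqrt\ell}\Big(\frac{s^3\ell}{n}\Big)^{1/12}.
\end{equation}
\end{theorem}

The remainder vanishes even when $s^3\ell=cn$. By Lyapunov's theorem, $\sqrt n(\tilde\theta_j-\theta_{0j})/\tilde V_{jj}^{1/2}$ is then asymptotically standard normal, provided that $(\mu_0)_{jj}$ stays away from zero.

If $s^3\ell=o(n)$, then $\|r\|_\infty=o_\Pr(\ell^{-1/2})$. This meets the requirement on the linearization error for simultaneous inference in \cite[Section 2]{BCCHK}. To get the same conclusion from \eqref{eq:old}, one needs $s^3\ell^3=o(n)$. The theorem does not require the rows of $\gamma_0$ or $\mu_0$ to be sparse. The estimator does use $s$ and $K$, and we do not claim that it can be computed efficiently.

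\subsection{The Minimax Rate}
For a score $g$ of index form, let $\mathcal P(g)$ be the set of laws that satisfy Conditions S, NL, and M with $\epsilon^*=\infty$. Define
$$
\mathsf r_n(s)=\sup_g\ \inf\Big\{x>0:\ \inf_T\sup_{P\in\mathcal P(g)}\Pr_P(|T-\theta_{01}|>x)\le\tfrac14\Big\}.
$$

\begin{corollary}[A Jump in the Minimax Rate]\label{cor:minimax}
Fix $K\ge K_0\vee2$. Suppose that $n\le p$, $2p\le m\le p^2$, and $\log^7p=o(n)$. There is $c>0$, depending only on $K$, such that for all large $n$ and all $s\ge1$,
$$
\mathsf r_n(s)\asymp
\begin{cases}
n^{-1/2},&\text{if }s^3\log p\le cn,\\
(\log p/n)^{1/2},&\text{if }s^3\log p\ge64n .
\end{cases}
$$
The implied constants depend only on $K$. In the second case, RGMM attains the rate.
\end{corollary}

\subsection{Sharpness of the Bound for DRGMM}
We recall the estimators of \cite{BCCHK}. They use the full sample, and we drop the subscript $S$. The RGMM estimator $\hat\theta$ minimizes $\|\theta\|_1$ subject to $\|\hat g(\theta)\|_\infty\le\lambda$. With $\hat G=\hat G(\hat\theta)$ and $\hat\Omega=\hat\Omega(\hat\theta)$, the rows of $\hat\gamma$, and then those of $\hat\mu$, minimize the $\ell_1$ norm subject to
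$$
\|\gamma_j\hat\Omega-(\hat G')_j\|_\infty\le\bar\lambda,\qquad\|\mu_j\hat\gamma\hat G-e_j'\|_\infty\le2\bar\lambda .
$$
The DRGMM estimator is $\check\theta=\hat\theta-\hat\mu\hat\gamma\hat g(\hat\theta)$. The bound \eqref{eq:old} corresponds to taking $\bar\lambda$ to be a large multiple of $\sqrt s\,\epsilon$.

\begin{theorem}[DRGMM Needs the Second Logarithm]\label{thm:drgmm}
Suppose that $m=p>s\to\infty$, $\ell^2\le n$, and $s^3\ell=o(n)$. There is a sequence of models that satisfy Conditions S, NL, M, and R, with a universal $K$ and $\epsilon^*=8s^{-3/2}$, for which the following holds. Let $\lambda=C_1\epsilon$ and $\bar\lambda=C_3\sqrt s\,\epsilon$, where $C_1$ is any sufficiently large constant and $C_3$ is sufficiently large given $C_1$. Then, with probability tending to one,
$$
\sqrt n(\check\theta_1-\theta_{01})+\frac1{\sqrt n}\sum_{i=1}^ne_1'A_0\,g(X_i,\theta_0)\le-\frac{C_1^2}{200}\cdot\frac{s^{3/2}\ell}{\sqrt n}.
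$$
\end{theorem}

If in addition $s^3\ell^2/n\to\infty$ and $\ell^7\le n$, then $\sqrt n(\check\theta_1-\theta_{01})\to-\infty$ in probability in these models, whereas $\sqrt n(\tilde\theta_1-\theta_{01})$ is asymptotically normal.

\section{Bibliographical Notes and Open Problems}

Debiased $\ell_1$ estimators originate with \cite{ZZ}, \cite{vdG}, and \cite{JM}. The necessity of the quadratic condition $s\log p\lesssim\sqrt n$ was shown in \cite{RSZZ} for Gaussian graphical models and in \cite{CG} for linear regression. These are the lower bounds closest to ours. Like them, we use the standard $\chi^2$ comparison of one law with a mixture. In regression, that obstruction comes from the unknown design, and \cite{CG} shows that it disappears when the design covariance and noise level are known. The obstruction in Theorem \ref{thm:lower} arises at a much smaller sparsity level and with a known design. A lower bound of order $\sqrt{\log p/n}$ also appears in \cite{BCNZ}, at the boundary of an approximate sparsity condition.

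Linear models with many endogenous regressors are treated in \cite{BHN}, \cite{GLT}, and \cite{CK}, and general estimating equations in \cite{NNLL}. These papers give sufficient conditions for asymptotic normality. Without sparsity, \cite{AS} shows that a cubic condition on the dimension can be needed for the profile likelihood estimator. The paper \cite{LSMDW} establishes a quadratic barrier for plug-in $Z$-estimators and passes it with the jackknife, under operator-norm bounds on derivatives. Both concern particular estimators, as does our Theorem \ref{thm:drgmm}. Second-order debiasing for sparse regression is developed in \cite{CST}.

Several parts of our estimator are borrowed. The constraint $\|\hat g(\theta)\|_\infty\le\lambda$ and the contraction argument in Lemma \ref{lem:contraction} are from \cite{BCCHK}. Choosing a debiasing matrix by an approximate inversion constraint, without assuming its sparsity, follows \cite{JM}. Cross-fitting follows \cite{DML}, and its combination with dense, $\ell_1$-bounded debiasing weights follows \cite{CNS}. The ingredients introduced here are the construction in Section \ref{sec:construction}, the constraint \eqref{eq:constraint}, and the self-bounding inequality \eqref{eq:self} that it produces.

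Several questions remain open. We have not located the transition within the window $cn\le s^3\log p\le64n$. Our lower bound uses overidentifying moments, so the threshold for $m=p$ may differ. Our upper bound uses exact sparsity. We also do not know whether a polynomial-time estimator attains it.

\appendix

\section{Fundamental Tools}

The first lemma is a version of \cite[Lemma D.3]{BCCHK}.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $X_1,\dots,X_n$ be i.i.d., $n\ge2$. For each $\iota$ in a finite set $\mathcal I$, let $U_\iota=U_\iota(X)\in\R^d$, and let $f_\iota(X,\cdot)$ be $1$-Lipschitz with $f_\iota(X,0)=0$. Suppose that $\max_{\iota,l}\Ep U_{\iota l}^2\le B^2$ and $\Pr(\max_{\iota,l}\En U_{\iota l}^2>B^2)\le\delta$. Then for each $R>0$, with probability at least $1-4\delta-4/n$,
$$
\max_\iota\sup_{\|v\|_1\le R}|(\En-\Ep)f_\iota(X,U_\iota'v)|\le12BR\sqrt{\log(2d|\mathcal I|n)/n}.
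$$
\end{lemma}

\begin{proof}
Call the right-hand side $x$. Let $F=\max_\iota\sup_v|\sum_i\sigma_if_\iota(X_i,U_\iota(X_i)'v)|$, where the $\sigma_i$ are independent random signs. Each function has variance at most $B^2R^2\le nx^2/8$. By symmetrization for probabilities \cite[Lemma 2.3.7]{VW}, the claimed bound fails with probability at most $4\Pr(F>nx/4)$.

Condition on data with $\max_{\iota,l}\En U_{\iota l}^2\le B^2$. The contraction principle \cite[Theorem 4.12]{LT} and sub-Gaussianity of signs give, for $y>0$,
$$
\Ep_\sigma e^{yF}\le\sum_\iota\Ep_\sigma\exp\Big(2yR\max_l\Big|\sum_i\sigma_iU_{\iota l}(X_i)\Big|\Big)\le2d|\mathcal I|e^{2y^2R^2B^2n}.
$$
Hence $\Pr_\sigma(F>nx/4)\le2d|\mathcal I|\exp\{-nx^2/(128R^2B^2)\}\le1/n$.
\end{proof}

The second lemma is a standard consequence of Bousquet's form of Talagrand's inequality \cite{Bou}.

\begin{lemma}[Concentration of Suprema]\label{lem:talagrand}
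Let $X_1,\dots,X_n$ be i.i.d., and let $F=\sup_f|\En f|$ over a countable class with $\Ep f=0$, $\Ep f^2\le\sigma^2$, and $|f|\le B$. Then for all $x>0$,
$$
\Pr\big(F>2\Ep F+\sigma\sqrt{2x/n}+2Bx/n\big)\le e^{-x}.
$$
\end{lemma}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
We use the laws of Section \ref{sec:construction}. Constants are universal, and $n$ is large, so that $b$ is large. Write $\Ep_1$ and $\Ep_2$ for expectation within the two regimes. For $h\ge1$,
$$
\Ep_2\zeta_h=\Ep_2\omega_h=0,\qquad\Ep_2\eta_h=-a,\qquad\Ep_2\eta_h^2=1/2,\qquad\zeta_h\eta_h=\eta_h .
$$
In particular,
\begin{equation}\label{eq:secondmoment}
\Ep_2(W'v)^2=a^2(u_0'v)^2+(1/2-a^2)\sum_{h=1}^N(u_h'v)^2 .
\end{equation}
In Steps 1--4, we fix $J$ and work under $P_J$.

{\bf Step 1} (The Jacobian). The first regime is invariant under $(W,Z)\mapsto-(W,Z)$, and $\psi$ is even. Hence $\frac12\Ep_1[Z\phi(W'\theta)]=\Pi\theta$ for every $\theta$, and
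\begin{equation}\label{eq:gform}
g(\theta)=\Ep[ZY]-\Pi\theta-\tfrac12\Ep_2[Z\phi(W'\theta)].
\end{equation}
It follows that
$$
-G=\Pi+\frac t2\sum_{h,h'=0}^N\Gamma_{hh'}\bar u_hu_{h'}',\qquad\Gamma_{hh'}=\Ep_2[\zeta_h\omega_{h'}\phi'(W'\theta^J)].
$$
If $J=0$, then $\Gamma=-aI$. If $J\ge1$, then $\phi'(t\eta_J)=1+\beta\eta_J$ with $\beta=\frac12\sin t$. For $h\notin\{0,J\}$, independence shows that the only non-zero entry in row or column $h$ is $\Gamma_{hh}=-a(1-\beta a)$. The block of $\Gamma$ indexed by $\{0,J\}$ is
$$
\begin{pmatrix}-a(1-\beta a)&\beta(1/2-a^2)\\ \beta a^2&-a+\beta(1/2-a^2)\end{pmatrix}
=\frac t8\left\{\begin{pmatrix}-1&2\\0&1\end{pmatrix}+o(1)\right\},
$$
because $a/t\to1/8$ and $\beta/t\to1/2$.

The first $p$ rows of $-G$ act as the identity on the orthogonal complement of $u_0,\dots,u_N$. On their span, in the orthonormal basis $(u_h/\sqrt b)$, they act as $\Gamma/(2t)$. Thus the smallest singular value of $G$ is bounded away from zero. Also, $t\|\Gamma\|_\infty\le C/b$.

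{\bf Step 2} (Conditions S and R). Partition $[m]$ into cells. One cell is $B_0\cup B_J\cup\{p+J\}$, or just $B_0$ if $J=0$. The sets $B_h\cup\{p+h\}$ with $h\in[N]\setminus\{J\}$ are also cells, and the remaining cells are singletons. Each cell has at most $2b+1\le s$ elements.

Call a matrix indexed by $[p]$ or $[m]$ \emph{near-identity} if it equals $I+\Delta$, where $I$ may be rectangular, $\|\Delta\|_\infty\le C/b$, and $\Delta_{jl}=0$ unless $j$ and $l$ share a cell. Such a matrix has $s$-sparse rows, bounded row norm, and bounded operator norm. If it is square and its inverse has bounded operator norm, then that inverse is near-identity too. Indeed,
$$
(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta,
$$
and the rows and columns of $\Delta$ have Euclidean norm at most $C/\sqrt b$.

By Step 1, $-G$ is near-identity. The first regime contributes $(1-\Ep_1\pi_J^2)I$ to $\Omega$, where $\Ep_1\pi_J^2\le C\tau^2$. The second contributes
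$$
\tfrac12\Ep_2[ZZ'\{1+\phi(W'\theta^J)^2\}].
$$
This matrix is positive semidefinite, and its entries are at most $Ct^2=C/b$ in absolute value. It vanishes across cells, because for $h\notin\{0,J\}$ the sign $\zeta_h$ has mean zero and is independent of $W'\theta^J$ and of the other signs. Thus $\Omega$ is near-identity, with eigenvalues at least $1/2$.

It follows in turn that $\Omega^{-1}$, $-\gamma_0$, and $G'\Omega^{-1}G$ are near-identity. By Step 1, the eigenvalues of the last matrix are bounded away from zero, so $\mu_0$ is near-identity as well. Further, $\|\theta^J\|_0\le2b$ and $\|\theta^J\|_1\le2t$. All components of $X$ are bounded, since the columns of $\Pi$ have $\ell_1$ norm at most $3$. Together with \eqref{eq:cmr}, this proves Conditions S and R.

{\bf Step 3} (Condition M). Take $w_k=W$, $L_k=\frac32|Z_k|$, and $M_k=\frac12|Z_k|$. Since $Z_k$, $W_j$, and $g_k$ are bounded, it suffices to show that $\Ep[Z_k^2(W'v)^2]\le C\|v\|_2^2$. In the first regime, the expectation is $4\|\Pi v\|_2^2\le8\|v\|_2^2$. In the second, \eqref{eq:secondmoment} bounds it by $t^2b\|v\|_2^2=\|v\|_2^2$.

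{\bf Step 4} (Condition NL). Let $\|v\|_1\le4t$. This covers every $\theta^J+v\in\mathcal R(\theta^J)$. For $h\ge1$, row $p+h$ of $G$ is $-u_h'/b$, so $|u_h'v|\le b\|Gv\|_\infty$. Since $v=A_0Gv$, we also have $|u_0'v|\le Cb\|Gv\|_\infty$. Now $\sum_h|u_h'v|\le4t$ and $a\to0$, so \eqref{eq:secondmoment} yields
$$
\Ep_2(W'v)^2\le2tb\|Gv\|_\infty .
$$
By \eqref{eq:gform}, Taylor's formula, and $|\phi''|\le1/2$,
$$
\|g(\theta^J+v)-Gv\|_\infty\le\frac t8\,\Ep_2(W'v)^2\le\frac14\|Gv\|_\infty .
$$
Hence $\|Gv\|_\infty\le\frac43\|g(\theta^J+v)\|_\infty$. This completes the proof of (i).

{\bf Step 5} (The Mixture). The density of $P_J$ with respect to $P_0$ is $1+Y\pi_J(Z)$. Under $P_0$, $Y$ is a random sign independent of $(W,Z)$. For $J,J'\ge1$, therefore,
$$
\Ep_{P_0}[(1+Y\pi_J)(1+Y\pi_{J'})]=1+\tau^21\{J=J'\}+q,\qquad q=\tfrac12\psi(\sqrt2\tau)^2\le\tau^4/8 .
$$
Let $\bar P=N^{-1}\sum_{J=1}^NP_J^{\otimes n}$. We have $n\tau^2\le\frac14\log p$ and $n\tau^4\le(\log p)^2/n\to0$. Thus
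$$
1+\chi^2(\bar P,P_0^{\otimes n})\le e^{nq}\big(1+e^{n\tau^2}/N\big)\le e^{nq}(1+p^{-1/4})\to1,
$$
and the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero.

The first coefficient is $0$ under $P_0$. Under every other $P_J$, it is $\tau=(\frac12+o(1))\sqrt{\log p/n}$. For any estimator $T$,
$$
P_0^{\otimes n}(T\ge\tau/2)+\bar P(T<\tau/2)\ge1-o(1),
$$
uniformly in $T$. This gives (ii). An interval as in (iii) contains $\tau$ with $\bar P$-probability at least $1-\alpha$. Under $P_0^{\otimes n}$, it therefore contains both $0$ and $\tau$ with probability at least $1-2\alpha-o(1)$. \qed

\section{Proofs for Section \ref{sec:upper}}

Unless stated otherwise, constants depend only on $K$. Define
$$
Q(v)=\max_kv'H_kv+\epsilon\|v\|_1 .
$$

\begin{lemma}[Uniform Expansions]\label{lem:uniform}
Assume Conditions S and M and $\ell^2\le n$. Fix $S\subset[n]$ with $|S|\ge n/3$, and let hats denote averages over $S$. With probability at least $1-C\delta_n$, the following hold for all $u,v$ with $\|u\|_1\vee\|v\|_1\le2K$:
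\begin{align}
\sup_{\theta\in\mathcal R(\theta_0)}\|\hat g(\theta)-g(\theta)\|_\infty+\max_k\|\hat H_k-H_k\|_\infty&\le C\epsilon,\label{eq:u1}\\
\|\hat G(\theta_0+v)-G\|_\infty+\|\hat\Omega(\theta_0+v)-\Omega\|_\infty&\le C(\epsilon+\|v\|_2+\|v\|_1^2),\label{eq:u2}\\
\|\hat g(\theta_0+v)-\hat g(\theta_0)-Gv\|_\infty&\le CQ(v),\label{eq:u3}\\
\|(\hat G(\theta_0+u)-G)v\|_\infty&\le C\{Q(v)+\sqrt{Q(u)Q(v)}\}.\label{eq:u4}
\end{align}
\end{lemma}

\begin{proof}
Condition M(ii) holds for $\ES$ with $3K$ in place of $K$. By M(iii) and Markov's inequality,
\begin{equation}\label{eq:trunc}
\Pr\Big(\max_{i\le n}\|g(X_i,\theta_0)\|_\infty>n^{1/8}\Big)\le\delta_n .
\end{equation}
The variables $g_k^41\{g_k^4\le\sqrt n\}$ have mean at most $K$ and variance at most $K\sqrt n$. Since $\ell\le\sqrt n$, Bernstein's inequality and \eqref{eq:trunc} show that $\max_k\ES g_k^4\le C$ with probability at least $1-2\delta_n$.

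We apply Lemma \ref{lem:contraction} three times. First, take $d=1$ and the variables $g_k$, $g_kg_h$, $\partial_jg_k(X,\theta_0)$, and $M_kw_{kj}w_{kl}$, noting that $|\partial_jg_k|\le L_k|w_{kj}|$. This shows that $\hat g(\theta_0)$, $\hat\Omega(\theta_0)$, $\hat G(\theta_0)$, and all $\hat H_k$ are entrywise within $C\epsilon$ of their means.

Second, take $U_k=L_kw_k$ and $f_k(X,y)=\tilde g_k(X,w_k'\theta_0+y/L_k)-g_k$, with $f_k=0$ if $L_k=0$. For each fixed $R$, with probability at least $1-C\delta_n$,
\begin{equation}\label{eq:increment}
\sup_{\|v\|_1\le R}\|\hat g(\theta_0+v)-\hat g(\theta_0)-g(\theta_0+v)\|_\infty\le CR\epsilon .
\end{equation}
The choice $R=2K$ completes the proof of \eqref{eq:u1}.

Third, take $f(y)=|y|$, $R=1$, and the vectors $M_kw_{kj}w_k$ and $L_kg_hw_k$. By homogeneity and M(i), for all $v$,
$$
\ES|M_kw_{kj}w_k'v|+\ES|L_kg_hw_k'v|\le C(\|v\|_2+\epsilon\|v\|_1).
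$$
The first average bounds $|\hat G_{kj}(\theta_0+v)-\hat G_{kj}(\theta_0)|$. Expanding the product in $\hat\Omega$ gives
$$
\|\hat\Omega(\theta_0+v)-\hat\Omega(\theta_0)\|_\infty\le2\max_{k,h}\ES|L_kg_hw_k'v|+\max_k\ES[L_k^2(w_k'v)^2],
$$
and the last term is at most $3K\|v\|_1^2$. This proves \eqref{eq:u2}.

Finally, Taylor's formula and the Cauchy-Schwarz inequality give
\begin{gather*}
|[\hat g(\theta_0+v)-\hat g(\theta_0)-\hat G(\theta_0)v]_k|\le\tfrac12v'\hat H_kv,\\
|[(\hat G(\theta_0+u)-\hat G(\theta_0))v]_k|\le(u'\hat H_ku)^{1/2}(v'\hat H_kv)^{1/2}.
\end{gather*}
We have $v'\hat H_kv\le v'H_kv+C\epsilon\|v\|_1^2\le CQ(v)$ and $\|(\hat G(\theta_0)-G)v\|_\infty\le C\epsilon\|v\|_1$. This proves \eqref{eq:u3} and \eqref{eq:u4}.
\end{proof}

Choose $C_1$ so large that, on the event of Lemma \ref{lem:uniform}, the triple $(\theta_0,A_0,\mu_0)$ is admissible and the left-hand side of \eqref{eq:u1} is at most $\lambda/4$. This is possible by \eqref{eq:u1} and by \eqref{eq:u2} with $v=0$. If Condition NL holds with $\epsilon^*\ge2\lambda$, then on the same event
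\begin{equation}\label{eq:sup}
\theta\in\mathcal R(\theta_0),\ \|\hat g(\theta)\|_\infty\le\lambda\quad\Longrightarrow\quad\|\theta-\theta_0\|_\infty=\|A_0G(\theta-\theta_0)\|_\infty\le3\|A_0\|_\row\lambda .
\end{equation}

\begin{lemma}[Admissible Triples]\label{lem:admissible}
Assume in addition Condition NL with $\epsilon^*\ge2\lambda$, and let $\rho\le1$. On the event of Lemma \ref{lem:uniform}, every admissible triple with $\theta\in\mathcal R(\theta_0)$ satisfies
\begin{gather*}
\|\theta-\theta_0\|_1\le Cs\epsilon,\qquad Q(\theta-\theta_0)\le C\rho\epsilon,\\
\|V-\mu_0\|_\infty+\|(A-A_0)\Omega(A-A_0)'\|_\infty\le C\sqrt s\,\epsilon .
\end{gather*}
Moreover, $u'A\Omega A'u\le C\|u\|_2^2$ whenever $\|u\|_0\le2s$.
\end{lemma}

\begin{proof}
The vector $v=\theta-\theta_0$ is $2s$-sparse. By \eqref{eq:sup}, $\|v\|_1\le Cs\epsilon$ and $\|v\|_2\le C\sqrt s\,\epsilon$. The bound on $Q$ follows from \eqref{eq:holder}.

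Put $R_1=AG-I$, $R_2=A\Omega-VG'$, and $D=A-A_0$. Since $s^2\epsilon^2=\rho\sqrt s\,\epsilon$, admissibility and \eqref{eq:u2} give $\|R_1\|_\infty+\|R_2\|_\infty\le C\sqrt s\,\epsilon$. The identities $A_0G=I$ and $A_0\Omega=\mu_0G'$ imply
$$
V-\mu_0=R_1\mu_0-R_2A_0',\qquad D\Omega D'=(V-\mu_0)R_1'+R_2D' .
$$
The matrices $V$, $\mu_0$, $A_0$, and $D$ have bounded row norms, and $\mu_0$ is symmetric. This proves the second line.

The operator norm of $\mu_0$ is at most its row norm. For $2s$-sparse $u$, therefore,
$$
u'A\Omega A'u\le2u'\mu_0u+2\|D\Omega D'\|_\infty\|u\|_1^2\le(2K+C\rho)\|u\|_2^2 .\qedhere
$$
\end{proof}

\begin{lemma}[Noise Bounds]\label{lem:noise}
Assume Conditions S and M and $\ell^7\le n$. Fix $S$ with $|S|\ge n/3$ and a non-random $A$ with $\|A\|_\row\le2K^2$. Put $\xi=A\hat g_S(\theta_0)$. Each of the following holds with probability at least $1-2\delta_n$.
\begin{itemize}
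\item[(i)] If $\|A\Omega A'\|_\infty\le\sigma^2$, then $\|\xi\|_\infty\le C(\sigma\epsilon+n^{1/8}\epsilon^2)$.
\item[(ii)] If $u'A\Omega A'u\le C_0\|u\|_2^2$ for all $2s$-sparse $u$, then $\|\xi\|_H^2\le C(\sqrt s+\ell)/n$, where $C$ depends on $K$ and $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U=Ag(X,\theta_0)1\{\|g(X,\theta_0)\|_\infty\le n^{1/8}\}$ and $\bar\xi=\ES U-\Ep U$. Outside the event in \eqref{eq:trunc}, $\xi=\bar\xi+\Ep U$. Since $\delta_n\le1/2$, independence and \eqref{eq:trunc} imply $\Pr(\|g(X,\theta_0)\|_\infty>n^{1/8})\le1/n$. As $\Ep g(X,\theta_0)=0$, the Cauchy-Schwarz inequality gives $\|\Ep U\|_\infty\le\sigma/\sqrt n$. Claim (i) now follows from Bernstein's inequality and a union bound.

For (ii), we may take $\sigma^2=C_0$. Then $\|\Ep U\|_H^2\le C\sqrt s/n$ by \eqref{eq:seminorm}. Fix $k$ and $j$, and put
$$
h_l=|(H_k)_{jl}|,\qquad F^2=\max_{|T|\le2s}\sum_{l\in T}h_l\bar\xi_l^2 .
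$$
Recall that $\sum_lh_l^2\le K$. Minkowski's inequality gives $\Ep U_l^4\le C$, and hence $\Ep\bar\xi_l^4\le C/n^2$. By the Cauchy-Schwarz and Jensen inequalities,
$$
\Ep F^2\le\sqrt{2s}\,\Big(\sum_{l=1}^ph_l^2\,\Ep\bar\xi_l^4\Big)^{1/2}\le\frac{C\sqrt s}{n}.
$$

The variable $F$ is the supremum of $|u'\bar\xi|$ over vectors with $u_l=h_l^{1/2}y_l$, $\|y\|_2\le1$, and $\|y\|_0\le2s$. Each such $u$ is $2s$-sparse, with $\|u\|_2^2\le\sqrt K$ and $\|u\|_1\le(2Ks)^{1/4}$. Thus $u'(U-\Ep U)$ has bounded variance, and its absolute value is at most $Cs^{1/4}n^{1/8}$. Apply Lemma \ref{lem:talagrand} with $x=\ell$ to a countable dense set of such $u$. With probability at least $1-(pmn)^{-1}$,
$$
F\le C\bigg(\frac{s^{1/4}+\sqrt\ell}{\sqrt n}+\frac{s^{1/4}n^{1/8}\ell}{n}\bigg)\le C\,\frac{s^{1/4}+\sqrt\ell}{\sqrt n},
$$
where we used $\ell\le n^{3/8}$. A union bound over $(k,j)$ completes the proof.
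\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
We take $c\le1$, so that $\rho\le1$, and consider one ordering of the subsamples. We work on the events of Lemma \ref{lem:uniform} for $S_1$, $S_2$, and $S_3$.

{\bf Step 1} (Feasibility). The true triple is admissible on $S_1$. Hence $\theta^{(1)}\in\mathcal R(\theta_0)$, and Lemma \ref{lem:admissible} applies to $(\theta^{(1)},A_1,V_1)$. Put $\xi=A_1\hat g_{S_2}(\theta_0)$. Conditionally on the data in $S_1$, Lemma \ref{lem:noise}(ii) gives
$$
\|\xi\|_H^2\le C(\sqrt s+\ell)/n
$$
with probability at least $1-2\delta_n$. We work on this event too. By \eqref{eq:u1}, whenever $\|x\|_\infty\le K^2\lambda$,
\begin{equation}\label{eq:Hhat}
\big|\|x\|_{\hat H}^2-\|x\|_H^2\big|\le Cs\epsilon^3\le C\ell/n .
\end{equation}
For large enough $C_2$, the true triple is therefore feasible in Step 2 of the algorithm. Hence $\theta^{(2)}\in\mathcal R(\theta_0)$, and Lemma \ref{lem:admissible} applies to $(\theta^{(2)},A_2,V_2)$.

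{\bf Step 2} (A Self-Bounding Inequality). For $i=1,2$, put $v_i=\theta^{(i)}-\theta_0$ and $Q_i=Q(v_i)$, so that $Q_i\le C\rho\epsilon$. Let $x=A_1\hat g_{S_2}(\theta^{(2)})$. By \eqref{eq:constraint} and \eqref{eq:Hhat}, $\|x\|_H^2\le C(\sqrt s+\ell)/n$. We have $v_2=x-\xi-z$, where
\begin{align}
z={}&A_1\{\hat g_{S_2}(\theta^{(2)})-\hat g_{S_2}(\theta_0)-Gv_2\}\nonumber\\
&+A_1\{G-\hat G_{S_1}(\theta^{(1)})\}v_2+\{A_1\hat G_{S_1}(\theta^{(1)})-I\}v_2 .\label{eq:z}
\end{align}
Bound the three terms by \eqref{eq:u3}, \eqref{eq:u4}, and admissibility, respectively. This gives
$$
\|z\|_\infty\le C(Q_2+\sqrt{Q_1Q_2}),\qquad\text{and hence}\qquad\|z\|_\infty^2\le C\rho\epsilon\,Q_2 .
$$
Since $v_2$ is $2s$-sparse, the two parts of \eqref{eq:seminorm} yield
\begin{equation}\label{eq:self}
Q_2\le6s\big(\|x\|_H^2+\|\xi\|_H^2+\|z\|_H^2\big)+Cs\epsilon^2\le C\,\frac{s^{3/2}+s\ell}{n}+C\rho^2Q_2 .
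\end{equation}
Choose $c$ so that $C\rho^2\le1/2$. Then $Q_2\le C(s^{3/2}+s\ell)/n$.

{\bf Step 3} (Linearization). We have
$$
\theta^{(2)}-A_2\hat g_{S_3}(\theta^{(2)})-\theta_0=-A_0\hat g_{S_3}(\theta_0)-(A_2-A_0)\hat g_{S_3}(\theta_0)-\bar z .
$$
Here $\bar z$ is obtained from \eqref{eq:z} by replacing $(A_1,\theta^{(1)},S_1,S_2)$ with $(A_2,\theta^{(2)},S_2,S_3)$. The same bounds give $\|\bar z\|_\infty\le CQ_2$.

Conditionally on the data in $S_1\cup S_2$, apply Lemma \ref{lem:noise}(i) to $A_2-A_0$ with $\sigma^2=C\sqrt s\,\epsilon$. With probability at least $1-2\delta_n$,
$$
\sqrt n\,\|(A_2-A_0)\hat g_{S_3}(\theta_0)\|_\infty\le C\{(s\ell^3/n)^{1/4}+\ell n^{-3/8}\}\le C(s\ell^3/n)^{1/4}.
$$
Averaging over the three orderings proves the first inequality in \eqref{eq:remainder}. The bound on $\tilde V$ follows from Lemma \ref{lem:admissible}.

After multiplication by $\sqrt\ell$, the three terms in \eqref{eq:remainder} equal
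$$
\rho,\qquad\rho^{2/3}(\ell^7/n)^{1/6},\qquad\rho^{1/6}(\ell^7/n)^{1/6}.
$$
Each is at most $\rho^{1/6}$, which proves the second inequality. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:minimax}.}
Here $\log p\le\ell\le4\log p$. If $s^3\log p\ge64n$, the lower bound is Theorem \ref{thm:lower}. The upper bound follows by applying \eqref{eq:sup} to RGMM, which places no restriction on $s$.

If $s^3\log p\le cn$, the upper bound follows from Theorem \ref{thm:upper} and Chebyshev's inequality, after discarding at most two observations. For the lower bound, take the linear score $Z(Y-W'\theta)$. Let $Z$ be a vector of independent random signs, let $W$ consist of its first $p$ components, and let $Y\in\{\pm1\}$ have conditional mean $\theta_{01}Z_1$. Then $G=-(I,0)'$ and $\Omega=(1-\theta_{01}^2)I$, so the conditions hold for both $\theta_0=0$ and $\theta_0=(4n)^{-1/2}e_1$. The $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$. Every test between them therefore has an error probability above $1/3$, and $\mathsf r_n(s)\ge1/(4\sqrt n)$. \qed

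\medskip\noindent{\bf Proof of Theorem \ref{thm:drgmm}.}
In this proof, constants may depend on $C_1$ and, once it is chosen, on $C_3$.

{\bf Step 1} (The Model). Let $u$ be the indicator vector of $\{2,\dots,s+1\}$. With probability $1/2$, let $Z=W$ have independent components uniform on $\{\pm\sqrt2\}$. Otherwise, let $Z=s^{-1/2}e_1$ and $W=\zeta u$, where $\zeta$ is a random sign. Let $Y$ be $\phi(W'\theta_0)$ plus an independent random sign, with
$$
\theta_0=\frac1s\sum_{j=2}^se_j-\frac{s-1}{s}\,e_{s+1}.
$$
Since $u'\theta_0=0$, symmetry gives
\begin{equation}\label{eq:g3}
g(\theta_0+v)=-v-\frac{\psi(u'v)}{2\sqrt s}\,e_1 .
\end{equation}
Thus $G=A_0=-I$, $\mu_0=\Omega=I+e_1e_1'/(2s)$, and $\gamma_0=-\Omega^{-1}$. All variables are bounded and $\Ep[Z_k^2(W'v)^2]\le3\|v\|_2^2$, so Conditions S, M, and R hold.

If $y=\|g(\theta_0+v)\|_\infty\le8s^{-3/2}$, then $|v_j|\le y$ for $j\ge2$, and $|v_1|\le y+s^{3/2}y^2/8\le2y$. This is Condition NL. Since $\rho\to0$, we have $\epsilon^*\ge2\lambda$ for large $n$.

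{\bf Step 2} (Shrinkage of RGMM). Work on the event of Lemma \ref{lem:uniform} for the full sample, and put $v=\hat\theta-\theta_0$. By \eqref{eq:sup} and \eqref{eq:cone},
$$
\|v\|_\infty\le3\lambda,\qquad\|v\|_1\le6s\lambda,\qquad\|v\|_2\le C\sqrt s\,\epsilon .
$$
Let $\theta^\dagger=\theta_0-\frac\lambda2\sum_{j=2}^se_j$. For large $n$, we have $\|\theta^\dagger\|_1=\|\theta_0\|_1-(s-1)\lambda/2$, and $\|g(\theta^\dagger)\|_\infty=\lambda/2$ by \eqref{eq:g3}. Thus $\theta^\dagger$ is feasible for RGMM, and
$$
\|\theta_0\|_1-\frac{(s-1)\lambda}{2}\ge\|\hat\theta\|_1\ge\sum_{j=2}^s\hat\theta_j-\hat\theta_{s+1}=\|\theta_0\|_1+u'v-2v_{s+1}.
$$
Hence $u'v\le-s\lambda/4$ for large $n$. Also $|u'v|\le3s\lambda\to0$, so
\begin{equation}\label{eq:bias}
\frac{\psi(u'v)}{2\sqrt s}\ge\frac{(u'v)^2}{10\sqrt s}\ge\frac{s^{3/2}\lambda^2}{160}.
\end{equation}

{\bf Step 3} (The Debiasing Matrix). By \eqref{eq:u2}, for large enough $C_3$, both $\|\hat G-G\|_\infty$ and $\|\hat\Omega-\Omega\|_\infty$ are at most $\bar\lambda/12$. Each $\gamma_{0j}$ is then feasible, so $\|\hat\gamma_j\|_1\le\|\gamma_{0j}\|_1\le1$. Since $\Omega$ is diagonal with entries in $[1,3/2]$,
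$$
\|\hat\gamma-\gamma_0\|_\infty\le\|\hat\gamma\Omega-G'\|_\infty\le\tfrac76\bar\lambda,\qquad\|\hat\gamma\hat G-\Omega^{-1}\|_\infty\le\tfrac54\bar\lambda .
$$
Because $\frac32\cdot\frac54<2$, each $\mu_{0j}$ is feasible as well. Hence $\|\hat\mu_j\|_1\le\|\mu_{0j}\|_1\le3/2$ and $\|(\hat\mu-\mu_0)\Omega^{-1}\|_\infty\le4\bar\lambda$. The rows of $\gamma_0$ and $\mu_0$ are $1$-sparse, so \eqref{eq:cone} gives $\|\hat\gamma-\gamma_0\|_\row+\|\hat\mu-\mu_0\|_\row\le C\bar\lambda$. Therefore $\|\hat\mu\hat\gamma+I\|_\row\le C\bar\lambda$.

{\bf Step 4} (Conclusion). By Step 3, $\|\check\theta-\hat\theta-\hat g(\hat\theta)\|_\infty\le C\bar\lambda\lambda\le Cs\epsilon^2$. Apply \eqref{eq:increment} with $R=6s\lambda$, and then \eqref{eq:g3}. With probability tending to one,
$$
\Big|\check\theta_1-\theta_{01}-\hat g_1(\theta_0)+\frac{\psi(u'v)}{2\sqrt s}\Big|\le Cs\epsilon^2 .
$$
Since $s\to\infty$, the right-hand side is $o(s^{3/2}\lambda^2)$. The claim follows from \eqref{eq:bias} and $A_0=-I$. \qed

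\begin{thebibliography}{99}

\bibitem{AS} A. Andresen and V. Spokoiny. Critical dimension in profile semiparametric estimation. \emph{Electronic Journal of Statistics}, 8, 2014.

\bibitem{BCCHK} A. Belloni, V. Chernozhukov, D. Chetverikov, C. Hansen, and K. Kato. High-dimensional econometrics and regularized GMM. arXiv:1806.01888, 2018.

\bibitem{BHN} A. Belloni, C. Hansen, and W. Newey. High-dimensional linear models with many endogenous variables. arXiv:1712.08102.

\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.

\bibitem{BCNZ} J. Bradic, V. Chernozhukov, W. K. Newey, and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 2017.

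\bibitem{CK} M. Caner and A. B. Kock. High dimensional linear GMM. arXiv:1811.08779.

\bibitem{DML} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.

\bibitem{CNS} V. Chernozhukov, W. K. Newey, and R. Singh. Debiased machine learning of global and local parameters using regularized Riesz representers. \emph{Econometrics Journal}, 25, 2022.

\bibitem{CST} D. Chetverikov, J. R.-V. S{\o}rensen, and A. Tsyvinski. Triple/double-debiased Lasso. arXiv:2603.20134, 2026.

\bibitem{GLT} D. Gold, J. Lederer, and J. Tao. Inference for high-dimensional instrumental variables regression. \emph{Journal of Econometrics}, 217, 2020.

\bibitem{JM} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2014.

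\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LSMDW} L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem{NNLL} M. Neykov, Y. Ning, J. S. Liu, and H. Liu. A unified theory of confidence regions and testing for high-dimensional estimating equations. \emph{Statistical Science}, 33, 2018.

\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics}, 43, 2015.

\bibitem{vdG} S. van de Geer, P. B\"uhlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics}, 42, 2014.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

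\bibitem{ZZ} C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76, 2014.

\end{thebibliography}

\end{document}
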